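# A Short Proof of Weak Convergence for Two Resolvent Schemes for Finite Families of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Tan introduced two schemes, built from relative and from generalized resolvents, for finding a common zero of two finite families of maximal monotone operators. We give a short proof of both of their weak convergence theorems. We keep their conditions on the parameters, the existence of a common zero, and the weak sequential continuity of the duality mapping and its inverse. The Banach space, however, need only be reflexive, smooth, and strictly convex. One identity for the Lyapunov functional replaces all arguments based on uniform convexity or uniform continuity, and the second theorem becomes the first theorem in the dual space. An example shows that our class of spaces is strictly larger than theirs.

## 1. Introduction and Preliminaries

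Throughout, $E$ is a real Banach space that is reflexive, smooth, and strictly convex. Every smooth and uniformly convex Banach space is of this kind. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The normalized duality mapping $J:E\to E^*$ is determined by
$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2 .$$
We use the following textbook facts [1]. The space $E^*$ is also reflexive, smooth, and strictly convex. The mapping $J$ is a strictly monotone bijection, $J^{-1}$ is the duality mapping of $E^*$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$.

The weak sequential continuity of $J$ and $J^{-1}$ is the condition
$$y_n\rightharpoonup y \text{ in } E\quad\Longleftrightarrow\quad Jy_n\rightharpoonup Jy \text{ in } E^*. \tag{W}$$

An operator $A\subset E\times E^*$ is maximal monotone when
$$(x,x^*)\in A\quad\Longleftrightarrow\quad \langle x-q,x^*-q^*\rangle\ge0\ \text{ for all }(q,q^*)\in A .$$
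In particular, $A^{-1}0$ is then closed and convex.

The Lyapunov functional is $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. It satisfies
$$\varphi(x,y)\ge(\|x\|-\|y\|)^2, \tag{1}$$
$$\varphi(x,y)=\varphi(x,z)+\varphi(z,y)+2\langle x-z,Jz-Jy\rangle, \tag{2}$$
$$\varphi\Big(x,J^{-1}\sum_k t_kJy_k\Big)\le\sum_k t_k\,\varphi(x,y_k)\qquad\Big(t_k\ge0,\ \sum_k t_k=1\Big). \tag{3}$$
Here (1) follows from $\langle x,Jy\rangle\le\|x\|\|y\|$, the three-point identity (2) (cf. [2]) follows by expanding, and (3) follows from the convexity of $\|\cdot\|^2$ on $E^*$.

**Definition 1.** Let $r>0$. For a maximal monotone $A\subset E\times E^*$, the *relative resolvent* is $Q_r^A=(J+rA)^{-1}J$. For a maximal monotone $B\subset E^*\times E$, the *generalized resolvent* is $R_r^B=(I+rBJ)^{-1}$. For a nonempty closed convex $C\subset E$, the *generalized projection* $\Pi_Cx$ is the minimizer of $\varphi(\cdot,x)$ on $C$.

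These mappings are single-valued and defined on all of $E$. For $Q_r^A$ this follows from Rockafellar's theorem that $J+rA$ is onto [3] and the strict monotonicity of $J$. For $R_r^B$, see (13) below. For $\Pi_C$ it holds because $\varphi(\cdot,x)$ is continuous, strictly convex, and coercive.

If $z=Q_r^Ay$, then $(Jy-Jz)/r\in Az$, so
$$r\langle z-q,q^*\rangle\le\langle z-q,Jy-Jz\rangle\qquad\text{for all }(q,q^*)\in A. \tag{4}$$
Taking $q^*=0$ and using (2), we obtain the familiar inequality
$$\varphi(p,Q_r^Ay)\le\varphi(p,y)-\varphi(Q_r^Ay,y)\qquad(p\in A^{-1}0). \tag{5}$$

The following lemma is the key to the proof.

**Lemma 2.** *Assume* (W). *Let $y_n\rightharpoonup x$ and $\varphi(z_n,y_n)\to0$.*

(a) *Then $z_n\rightharpoonup x$.*

(b) *If also $z_n=Q_{r_n}^Ay_n$, where $A$ is maximal monotone and $\liminf r_n>0$, then $x\in A^{-1}0$.*

*Proof.* (a) Fix $f\in E^*$ and choose positive numbers $t_n\to0$ with $\varphi(z_n,y_n)\le t_n^2$. By (W), the points $w_n=J^{-1}(Jy_n+t_nf)$ converge weakly to $x$. By (2),
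$$2t_n\langle z_n-w_n,f\rangle=\varphi(z_n,y_n)-\varphi(z_n,w_n)-\varphi(w_n,y_n)\le t_n^2 .$$
Hence $\limsup\langle z_n-x,f\rangle\le0$. The same holds for $-f$, so $z_n\rightharpoonup x$.

(b) For $(q,q^*)\in A$, inequality (4) gives
$$r_n\langle z_n-q,q^*\rangle\le\|z_n\|\big(\|y_n\|-\|z_n\|\big)-\langle q,Jy_n-Jz_n\rangle .$$
The right side tends to $0$ by (1), (a), and (W). Thus $\langle x-q,0-q^*\rangle\ge0$, and maximality gives $0\in Ax$. □

The next lemma is the Kadec–Klee property. It is classical when $E$ is uniformly convex, but (W) also suffices.

**Lemma 3.** *Assume* (W). *If $z_n\rightharpoonup x$ and $\|z_n\|\to\|x\|$, then $z_n\to x$.*

*Proof.* By (W) and bounded convergence,
$$\|z_n\|^2-\|z_n-x\|^2=2\int_0^1\langle x,J(z_n-x+tx)\rangle\,dt\ \longrightarrow\ 2\int_0^1\langle x,J(tx)\rangle\,dt=\|x\|^2 .$$
Hence $\|z_n-x\|\to0$. □

The schemes studied here descend from the proximal point algorithm in Hilbert spaces [4]. In 2004, Kamimura, Kohsaka, and Takahashi [5] studied its Banach space version
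$$x_{n+1}=J^{-1}\big[\alpha_nJx_n+(1-\alpha_n)JQ_{r_n}^Ax_n\big].$$
In 2007, Ibaraki and Takahashi [6] treated the counterpart
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)R_{r_n}^Bx_n .$$

In 2014, Wei and Tan [7] passed to two finite families $A_1,\dots,A_N$ and $B_1,\dots,B_M$ of maximal monotone operators. Fix positive weights with $\sum_{i=0}^Na_i=\sum_{j=0}^Mb_j=1$, numbers $\alpha_n,\beta_n,\gamma_n\in[0,1]$, and step sizes $r_{n,i},s_{n,j}>0$. For operators in $E\times E^*$, their scheme starts from any $x_1\in E$ and reads
$$\begin{aligned}
Ju_n&=(1-\alpha_n)Jx_n,\\
Jv_n&=(1-\beta_n)Jx_n+\beta_nJU_nu_n,\\
Jx_{n+1}&=\gamma_nJx_n+(1-\gamma_n)JW_nv_n,
\end{aligned} \tag{A}$$
where
$$JU_n=a_0J+\sum_{i=1}^Na_iJQ^{A_i}_{r_{n,i}},\qquad JW_n=b_0J+\sum_{j=1}^Mb_jJQ^{B_j}_{s_{n,j}}\cdots Q^{B_1}_{s_{n,1}} .$$
For operators in $E^*\times E$, it reads
$$\begin{aligned}
u_n&=(1-\alpha_n)x_n,\\
v_n&=(1-\beta_n)x_n+\beta_nS_nu_n,\\
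x_{n+1}&=\gamma_nx_n+(1-\gamma_n)T_nv_n,
\end{aligned} \tag{B}$$
where
$$S_n=a_0I+\sum_{i=1}^Na_iR^{A_i}_{r_{n,i}},\qquad T_n=b_0I+\sum_{j=1}^Mb_jR^{B_j}_{s_{n,j}}\cdots R^{B_1}_{s_{n,1}} .$$
The conditions on the parameters are:

(i) $\sum_n\alpha_n\beta_n(1-\gamma_n)<\infty$;

(ii) $\liminf\beta_n>0$ and $\limsup\gamma_n<1$;

(iii) $\liminf_n r_{n,i}>0$ and $\liminf_n s_{n,j}>0$ for all $i$ and $j$.

Wei and Tan also require $\alpha_n\to0$. This is automatic, since (i) and (ii) give $\sum\alpha_n<\infty$. Their Theorems 11 and 14 assert the weak convergence of (A) and (B) when a common zero exists and $E$ is smooth, uniformly convex, and satisfies (W).

Their two proofs are separate and take six and four steps. Both use the result of Kamimura and Takahashi [8] that, in a smooth and uniformly convex space, $\varphi(z_n,y_n)\to0$ forces $z_n-y_n\to0$ for bounded sequences. The first proof also uses the uniform continuity of $J$ on bounded sets, which does not follow from the hypotheses (Example 9).

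The closest general framework is that of strongly relatively nonexpansive sequences [9, 10]. It also works with norm convergence of the residuals. In [10], for instance, resolvents are handled with a uniformly Gâteaux differentiable norm and averaged mappings with uniform smoothness. The convergence criteria for Bregman distances in [11, Proposition 2.7] and [12, Theorem 2.8] need no uniformity, but they take the location of the weak cluster points as a hypothesis.

Is norm convergence of the residuals needed at all? Lemma 2 shows that it is not, since each resolvent simply hands the weak limit on to the next. In Section 2 we prove the theorem for (A) in this way, and a single inequality then gives both the uniqueness and the identity of the limit. With uniform convexity removed, the assumptions on the space are symmetric in $E$ and $E^*$. In Section 3 we can therefore obtain the theorem for (B) by a change of variables.

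## 2. Weak Convergence of the Scheme with Relative Resolvents

The following theorem contains [7, Theorem 11].

**Theorem 4.** *Let $E$ be a real reflexive, smooth, and strictly convex Banach space satisfying* (W). *Let $A_i,B_j\subset E\times E^*$ be maximal monotone, with*
$$D:=\bigcap_{i=1}^NA_i^{-1}0\ \cap\ \bigcap_{j=1}^MB_j^{-1}0\ne\emptyset .$$
*Let $\{x_n\}$ be generated by* (A) *under conditions* (i)–(iii). *Then $\{\Pi_Dx_n\}$ converges strongly to a point $v_0\in D$, and $x_n\rightharpoonup v_0$.*

*Proof.* We name the outputs of the resolvents
$$y_{n,i}=Q^{A_i}_{r_{n,i}}u_n,\qquad w_{n,0}=v_n,\qquad w_{n,j}=Q^{B_j}_{s_{n,j}}w_{n,j-1},$$
and put
$$d_n=\sum_{i=1}^Na_i\varphi(y_{n,i},u_n),\qquad e_n=b_M\sum_{j=1}^M\varphi(w_{n,j},w_{n,j-1}),\qquad \delta_n=\sum_{k\ge n}\alpha_k .$$
By (i) and (ii), $\delta_n$ is finite and tends to $0$. The argument has three steps.

*Step 1. The sequence $\{x_n\}$ is bounded, $d_n\to0$, $e_n\to0$, and for every $p\in D$ the limit $h(p):=\lim_m\varphi(p,x_m)$ exists and satisfies*
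$$h(p)\le\varphi(p,x_n)+\delta_n\|p\|^2\qquad(n\ge1). \tag{6}$$

Let $p\in D$. By (5),
$$\varphi(p,y_{n,i})\le\varphi(p,u_n)-\varphi(y_{n,i},u_n),\qquad
\varphi(p,w_{n,j})\le\varphi(p,v_n)-\sum_{l=1}^j\varphi(w_{n,l},w_{n,l-1}).$$
Average these inequalities using (3), keeping the last sum only for $j=M$. This gives
$$\varphi(p,U_nu_n)\le\varphi(p,u_n)-d_n,\qquad\varphi(p,W_nv_n)\le\varphi(p,v_n)-e_n. \tag{7}$$
Now apply (3) and (7) to the three lines of (A) in turn, noting that $J0=0$ and $\varphi(p,0)=\|p\|^2$:
$$\begin{aligned}
\varphi(p,u_n)&\le\varphi(p,x_n)+\alpha_n\|p\|^2,\\
\varphi(p,v_n)&\le\varphi(p,x_n)+\alpha_n\|p\|^2-\beta_nd_n,\\
\varphi(p,x_{n+1})&\le\varphi(p,x_n)+\alpha_n\|p\|^2-(1-\gamma_n)(\beta_nd_n+e_n).
\end{aligned} \tag{8}$$
So the nonnegative quantity $\varphi(p,x_n)+\delta_n\|p\|^2$ decreases by at least $(1-\gamma_n)(\beta_nd_n+e_n)$ at the $n$th iteration. It therefore converges, its limit satisfies (6), and the decrements tend to $0$. By (ii), $d_n\to0$ and $e_n\to0$. By (1), $\{x_n\}$ is bounded.

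*Step 2. Every weak subsequential limit $x$ of $\{x_n\}$ lies in $D$.*

In this step, limits are taken along a subsequence on which $x_n\rightharpoonup x$. Since $\alpha_n\to0$, (W) gives $u_n\rightharpoonup x$. Since $d_n\to0$, Lemma 2 gives
$$y_{n,i}\rightharpoonup x\quad\text{and}\quad x\in A_i^{-1}0\qquad(1\le i\le N).$$
Next, $Jv_n$ is a convex combination of $Jx_n,Ju_n,Jy_{n,1},\dots,Jy_{n,N}$, so $w_{n,0}=v_n\rightharpoonup x$ by (W). Since $e_n\to0$, Lemma 2 applied for $j=1,\dots,M$ in turn gives
$$w_{n,j}\rightharpoonup x\quad\text{and}\quad x\in B_j^{-1}0 .$$

*Step 3. For every such $x$, the whole sequence $p_n:=\Pi_Dx_n$ converges strongly to $x$.*

For $p\in D$, identity (2) reads
$$\varphi(p,x_m)=\varphi(p,x)+\varphi(x,x_m)+2\langle p-x,Jx-Jx_m\rangle .$$
Let $m\to\infty$ along a subsequence on which $x_m\rightharpoonup x$. By (W),
$$h(p)=\varphi(p,x)+h(x)\qquad(p\in D). \tag{9}$$
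Because $x\in D$, the definition of $p_n$ gives $\varphi(p_n,x_n)\le\varphi(x,x_n)$. In particular, $\{p_n\}$ is bounded by (1). Taking $p=p_n$ in (9) and (6), we find
$$\varphi(p_n,x)\le\varphi(x,x_n)-h(x)+\delta_n\|p_n\|^2\longrightarrow0. \tag{10}$$
Lemma 2(a), with $y_n\equiv x$, gives $p_n\rightharpoonup x$, and (1) gives $\|p_n\|\to\|x\|$. By Lemma 3, $p_n\to x$.

Finally, $\{x_n\}$ is bounded in a reflexive space, so it has a weak subsequential limit. By Step 3, every such limit equals $v_0:=\lim\Pi_Dx_n$. Hence $x_n\rightharpoonup v_0$. □

In a Hilbert space, $J=I$, condition (W) is trivial, and the $m$-accretive operators are the maximal monotone ones. We thus recover [7, Theorem 12].

**Corollary 5.** *Let $A_i,B_j$ be $m$-accretive operators in a real Hilbert space, with a nonempty set $D$ of common zeros. Under* (i)–(iii), *the sequence generated by* (A) *converges weakly to the strong limit of its metric projections onto $D$.*

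**Remark 6.** Formulas (9) and (10) do the work of Steps 3–6 in the proof of [7, Theorem 11]. They use nothing about $\Pi_D$ beyond its definition, and no comparison of two cluster points is needed. Formula (9) also shows that $v_0$ is the unique minimizer of $h$ on $D$.

**Remark 7.** Several ingredients have earlier sources.

- Step 1 is a condensed form of the estimates in [7].
- The inequality in the proof of Lemma 2(a) is an instance of [13, Lemma 3.2], and we use it with a vanishing perturbation in the manner of Minty's trick. A finite-dimensional relative of Lemma 2(a) is due to Solodov and Svaiter [14].
- The integral computation in Lemma 3 is the one used by Gossez and Lami Dozo [15] to derive Opial's condition.
- Step 3 is modeled on the Hilbert space theory of Fejér monotone sequences and their projections [16, Chapter 5].

Our contribution is to combine these so that neither norm convergence of the residuals nor any uniform geometry of $E$ is required.

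## 3. Weak Convergence of the Scheme with Generalized Resolvents

The following theorem contains [7, Theorem 14] and also identifies the limit. The duality between relatively nonexpansive and generalized nonexpansive mappings is known (see, e.g., [17]). It applies here because the hypotheses of Theorem 4 pass from $E$ to $E^*$.

**Theorem 8.** *Let $E$ be a real reflexive, smooth, and strictly convex Banach space satisfying* (W). *Let $A_i,B_j\subset E^*\times E$ be maximal monotone, with*
$$D^*:=\bigcap_{i=1}^NA_i^{-1}0\ \cap\ \bigcap_{j=1}^MB_j^{-1}0\ne\emptyset .$$
*Let $\{x_n\}$ be generated by* (B) *under conditions* (i)–(iii). *Then $\{x_n\}$ converges weakly to a point*
$$v_0\in J^{-1}(D^*)=\bigcap_{i=1}^N(A_iJ)^{-1}0\ \cap\ \bigcap_{j=1}^M(B_jJ)^{-1}0, \tag{11}$$
*and, with $\Pi_{D^*}$ the generalized projection in $E^*$,*
$$J^{-1}\Pi_{D^*}Jx_n\to v_0. \tag{12}$$

*Proof.* The space $E^*$, with its duality mapping $J_*=J^{-1}$, satisfies the hypotheses of Theorem 4. For a maximal monotone $B\subset E^*\times E$, the relation $y\in z+rBJz$ says that $J_*(Jy)\in(J_*+rB)(Jz)$. Hence
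$$R_r^B=J_*\,Q_r^B\,J, \tag{13}$$
where $Q_r^B$ is the relative resolvent in $E^*$. It follows that $S_n=J_*U_nJ$ and $T_n=J_*W_nJ$, with $U_n$ and $W_n$ formed in $E^*$. Thus (B) says exactly that $Jx_n$, $Ju_n$, $Jv_n$ follow scheme (A) in $E^*$.

Theorem 4 now gives $\xi\in D^*$ with $Jx_n\rightharpoonup\xi$ and $\Pi_{D^*}Jx_n\to\xi$. Put $v_0=J^{-1}\xi$. Then $x_n\rightharpoonup v_0$ by (W). Since $J^{-1}$ preserves norms, (12) follows from (W) and Lemma 3. □

The example below shows that our hypotheses cover more spaces than those of [7]. It also shows that the hypotheses of [7] do not make $J$ uniformly continuous on bounded sets. It plays no part in the proofs above.

**Example 9.** Let $|\cdot|_k$ be the $\ell^k$ norm on $\mathbb R^2$. For $c\in\{0,1\}$, let $E_c$ be the $\ell^2$-sum, over integers $k\ge2$, of the planes normed by
$$\big(c\,|\xi|_2^2+|\xi|_k^2\big)^{1/2}.$$
As an $\ell^2$-sum of smooth and strictly convex planes, $E_c$ is reflexive, smooth, and strictly convex. The mappings $J$ and $J^{-1}$ preserve norms and act continuously on each block. Bounded sequences in $E_c$ or $E_c^*$ converge weakly exactly when they converge blockwise. So (W) holds, and Theorems 4 and 8 apply in both spaces.

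The space $E_0$ is not uniformly convex. Indeed, the unit vectors $2^{-1/k}(1,\pm1)$ of the $k$th block are at distance at least $\sqrt2$, while the norm of their midpoint tends to $1$.

The space $E_1$ is uniformly convex. Indeed, $|\xi|_k\le|\xi|_2$ and the parallelogram law give
$$\tfrac12\|x\|^2+\tfrac12\|y\|^2-\Big\|\frac{x+y}{2}\Big\|^2\ge\tfrac18\|x-y\|^2 .$$
In its $k$th block, the second coordinate of $J(1,t)$ for $t>0$ is
$$t+t^{k-1}(1+t^k)^{2/k-1}.$$
As $k\to\infty$, this tends to $3/2$ for $t=1$ and to $1$ for $t=1-k^{-1/2}$. Hence $J$ is not uniformly continuous on bounded subsets of $E_1$, although $E_1$ satisfies every assumption that [7] places on the space.
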